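\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textit{\alph*)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sW}{\mathcal{W}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}

\title{Necessary and Sufficient Conditions for Hybrid Averaging with Transversally Overlapping Guards and Commuting Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaging for smooth hybrid cycles with one fast phase and a small parameter $\eps$. Resets between domains may be nonlinear and singular. Within a domain, any number of guards may overlap transversally and carry commuting, guard-preserving impulses of size $O(\eps)$. We give necessary and sufficient conditions for a unique $O(\eps)$-close one-stride periodic orbit to exist uniformly under all smooth perturbations of zero mean at leading order. We do the same for the $O(\eps^2)$ estimate on multipliers with nonzero limits. For invertible resets and analytic guards and impulses, commutation is itself necessary. A model of pronking with any number of legs illustrates the results.
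\end{abstract}

\section{Introduction}
\label{sec:intro}

In many legged gaits, energies and phase differences change little from one stride to the next, although the equations of motion switch at every contact. De, Burden and Koditschek \cite{dbk16,dbk18} adapted classical averaging \cite[Ch.~4]{gh} to this situation. Their main theorem \cite[Thm.~1]{dbk16} concerns a periodic orbit near an equilibrium of the averaged vector field. It asserts that the averaged system predicts the multipliers of that orbit to within $O(\eps^2)$. The hypotheses allow one domain and one guard. The Jacobian of the unperturbed reset must be constant, invertible and semisimple at the eigenvalue $1$, and the reset must fix the averaged equilibrium. Recent applications still work with a single mode \cite{rmk26}.

Gaits such as pronking, in which several feet land together, fall outside that theory. Their return maps are nonsmooth and may be discontinuous. The extension to overlapping guards, and to domains in different spaces, is left open in \cite[Sec.~IV]{dbk16}. We carry it out for transversal overlaps with small impulses. At the same time we replace the hypotheses on the reset by conditions that are both necessary and sufficient.

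Necessity has the following meaning. Averaging cannot distinguish a vector field from its sum with a term of zero mean, which we call a \emph{ripple}. We ask when a conclusion holds for all ripples, uniformly over bounded sets of them.

\subsection{Relation to Earlier Averaging Results}

Averaging of hybrid inclusions \cite{tn,ap} gives closeness of solutions and practical stability. For discontinuous differential equations, \cite{lnt,lnr} give sufficient conditions for periodic solutions, the latter by Lyapunov--Schmidt reduction. For Lipschitz equations, \cite{blm} obtains uniqueness and stability from a contraction hypothesis. Higher-order nonsmooth averaging is developed in \cite{aes}. The question of what a truncated expansion determines goes back at least to Murdock and Robinson \cite{mr}. We know of no earlier necessary and sufficient conditions for the conclusions of \cite[Thm.~1]{dbk16}.

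Several of our tools are borrowed. The description of a flow through overlapping guards by one smooth map per order of crossing is that of \cite{bskr}. Lemma~\ref{lem:pl} follows the theory of coherently oriented piecewise affine maps, in particular the study of faces of codimension two by Kuhn and L\"owen \cite{kl} (see also \cite{scholtes}). A quadratic map with nowhere singular derivative is injective, by the midpoint argument familiar from the quadratic case of the Jacobian conjecture \cite{bcw}. The sufficiency half of our multiplier estimate is standard perturbation theory \cite{kato}. Trace conditions of the kind used for its converse appear in \cite{bo}.

\subsection{Contributions and Organization}

Sec.~\ref{sec:avg} defines hybrid cycles and proves the main result, Thm.~\ref{thm:main}, for cycles with commuting impulses. A unique nearby orbit survives all ripples exactly when a linear equation is solvable, certain determinants share a sign, and a winding condition holds for each triple of guards. No further condition arises from four or more guards. The same theorem determines when the $O(\eps^2)$ estimate holds for multipliers with nonzero limits. Thm.~\ref{thm:comm} shows that commutation is necessary when the resets are invertible and the interior guards and impulses are analytic. Cor.~\ref{cor:stab} gives sufficient conditions for stability, which Sec.~\ref{sec:app} applies to pronking.

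Thm.~\ref{thm:main} also corrects the single-guard statement. Sec.~\ref{sec:conc} gives two systems satisfying the hypotheses of \cite[Thm.~1]{dbk16}: one has no fixed point, and the other has a multiplier error of order $\eps^{3/2}$. (These comments refer to the arXiv version, and do not affect its scalar hopper example.) We take all data to be $C^\infty$, whereas \cite{dbk16} works with $C^2$ vector fields and resets.

\section{Averaging in Hybrid Cycles with Overlapping Guards}
\label{sec:avg}

We first attach a smooth return map and averaged vector fields to each order in which the guards might be crossed. Lemma~\ref{lem:exp} assembles these maps into a single expansion, and Lemma~\ref{lem:ripple} shows which of its terms a ripple can change. Lemmas~\ref{lem:pl} and \ref{lem:fix} reduce existence and uniqueness of the orbit to injectivity of piecewise affine maps. Two calculations are deferred to the Appendix. Throughout, $\D$ is the derivative with respect to the slow variable $x$.

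\subsection{From Overlapping Guards to Smooth Return Maps}

\begin{definition}[hybrid cycle]
\label{def:cycle}
A \emph{hybrid cycle} $H$ has domains $i=1,\dots,m$, visited cyclically, with coordinates $(\sigma,x)\in\bbR\times\bbR^{n_i}$. Domain $i$ carries the following data, which are $C^\infty$ in all arguments for $(x,\eps)$ near $(0,0)$.
\begin{enumerate}[label=(\roman*)]
\item An exit guard $\sigma=T_i(x,\eps)$ with $T_i(0,0)>0$, and a reset that sends a point $(\sigma,x)$ of this guard to $(0,R_i(x,\eps))$ in the next domain, with $R_i(0,0)=0$.

\item A finite, possibly empty, \emph{cluster} $\sN_i$ of interior guards $\sigma=\theta_j(x,\eps)$. They have a common value $\theta_j(0,0)=\sigma_i\in(0,T_i(0,0))$, and are transversal: the covectors $d\sigma-\D\theta_j(0,0)\,dx$, $j\in\sN_i$, are independent.

\item For each set $J\subset\sN_i$ of guards already crossed, a vector field
\[
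\dot\sigma=1+\eps h_J(\sigma,x,\eps),\qquad \dot x=\eps f_J(\sigma,x,\eps),
\]
defined for $\sigma$ in a neighborhood of $[0,T_i(0,0)]$.

\item For $j\notin J$, an \emph{impulse} $\Delta_{J,j}(x)=x+\eps d_{J,j}(x,\eps)$, applied at fixed $\sigma$ on crossing guard $j$. It preserves the uncrossed guards: for $j'\notin J\cup\{j\}$ we have $\theta_{j'}\circ\Delta_{J,j}=\theta_{j'}$ wherever $\theta_{j'}=\theta_j$.
\end{enumerate}
Each domain is entered with $J=\emptyset$. Guards reached simultaneously are crossed one at a time, in any order. The impulses \emph{commute} if, for all $J$ and distinct $j,j'\notin J$,
\begin{align}
\Delta_{J\cup\{j\},j'}\circ\Delta_{J,j}=\Delta_{J\cup\{j'\},j}\circ\Delta_{J,j'}
\label{eq:comm}
\end{align}
at all $(x,\eps)$ near $(0,0)$ where $\theta_j=\theta_{j'}$.
\end{definition}

If only the vector field switches, then $d_{J,j}=0$, and (iv) and \eqref{eq:comm} hold trivially. A domain with several clusters can be cut into domains joined by identity resets. We write $n=n_1$, and $\sN$ for the disjoint union of the clusters. A \emph{stride} is one passage through all the domains.

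By transversality, $\{\theta_j=\theta_{j'}\}$ is a regular hypersurface. The smooth function $(\theta_{j'}\circ\Delta_{J,j}-\theta_{j'})/\eps$ vanishes on it, so
\begin{align}
\theta_{j'}\circ\Delta_{J,j}-\theta_j=(1+O(\eps))\,(\theta_{j'}-\theta_j).
\label{eq:side}
\end{align}
Thus, for an uncrossed guard $j'$, the quantity $\theta_{j'}-\sigma$ keeps its sign under impulses. It strictly decreases along the flow.

An \emph{ordering} $o$ is a choice of linear order on each cluster. Two orderings are \emph{adjacent} if they differ by exchanging two consecutive guards. Start at $(0,x)$ in domain $1$ and force the guards to be crossed in the order $o$, flowing backward when necessary. The implicit function theorem gives a smooth return map $P_o(x,\eps)$ and smooth crossing phases $\tau_o(x,\eps)\in\bbR^{\sN}$.

The \emph{cone} of $o$ is the set of $t\in\bbR^{\sN}$ whose entries are nondecreasing along $o$ in each cluster. Call $o$ \emph{admissible} at $(x,\eps)$ if $\tau_o$ lies in its cone. This is a closed condition. By the sign properties just noted, the actual strides from $x$ are exactly those of the admissible orderings, and there is at least one. A \emph{fixed point} is an $x$ with $P_o(x,\eps)=x$ for some admissible $o$. Its \emph{multipliers} in that ordering are the eigenvalues of $\D P_o(x,\eps)$.

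Let $o$ list $\sN_i$ as $j_1,\dots,j_N$. Put $J_a=\{j_1,\dots,j_a\}$, $\theta_{j_0}=0$ and $\theta_{j_{N+1}}=T_i$. The \emph{averaged vector field} is
\begin{align}
\bar f_{i,o}:=\frac1{T_i}\Big[\sum_{a=0}^{N}\int_{\theta_{j_a}}^{\theta_{j_{a+1}}}\! f_{J_a}\,d\sigma+\sum_{a=1}^{N}d_{J_{a-1},j_a}\Big],
\label{eq:avg}
\end{align}
with every term evaluated at $\eps=0$. Domain $i$ contributes to $P_o$ the factor
\begin{align}
x\mapsto R_i\big(x+\eps T_i(x,0)\bar f_{i,o}(x),\eps\big)+O(\eps^2).
\label{eq:factor}
\end{align}
The averaged fields, exit guards and resets therefore determine the derivatives
\begin{align}
S:=\D P_o,\quad B:=\D^2P_o,\quad b_o:=\partial_\eps P_o,\quad A_o:=\partial_\eps\D P_o
\label{eq:data}
\end{align}
at $(0,0)$. The first two do not depend on $o$.

For $j\in\sN_i$ the crossing phase is
\begin{align}
\tau_{o,j}&=\sigma_i+\ell_jx+\eps t_{o,j}+O(|x|^2+\eps^2),\label{eq:tau}\\
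\ell_j&:=\D\theta_j\,\D R_{i-1}\cdots\D R_1,\nonumber\\
t_{o,j}&:=\partial_\eps\theta_j+\D\theta_j\Big(z_{i,o}+\int_0^{\sigma_i}f_\emptyset(\sigma,0,0)\,d\sigma\Big),\label{eq:t}
\end{align}
with derivatives taken at $(0,0)$. Here $\eps z_{i,o}+O(\eps^2)$ is the state at which the stride from $x=0$ enters domain $i$. It depends on $o$ and on the vector fields only through the values $\bar f_{i',o}(0)$, $i'<i$. Earlier impulses of the same cluster do not appear in \eqref{eq:t}, because of \eqref{eq:side}. We write $\ell=(\ell_j)_{j\in\sN}$.

\begin{definition}[ripples and persistence]
\label{def:pers}
A \emph{ripple} $g$ consists of smooth maps $g_i(\sigma,x,\eps)\in\bbR^{n_i}$ with
\[
\int_0^{T_i(x,0)}g_i(\sigma,x,0)\,d\sigma=0 .
\]
The cycle $H^g$ is obtained by adding $g_i$ to every $f_J$ in domain $i$. A set of ripples is \emph{bounded} if its members are defined on a common neighborhood, with each derivative uniformly bounded.

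The cycle $H$ is \emph{persistent} if every bounded set of ripples admits an $r_0$ with the following property. For each $r\ge r_0$ there is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and all $g$ in the set, $H^g$ has exactly one fixed point with $|x|\le r\eps$.
\end{definition}

The cycles $H^g$ have the same guards, resets, impulses and averaged fields as $H=H^0$, and hence the same data \eqref{eq:data}. From here on, estimates are made on balls $|x|\le r\eps$ for small $\eps>0$. Their constants may depend on $r$ and on a bounded set of ripples.

\begin{remark}[Relation to single-mode averaging]
\label{rmk:single}
A smooth averageable system in the sense of \cite[Def.~1]{dbk16}, with its equilibrium moved to the origin, is a hybrid cycle with $m=1$ and $\sN=\emptyset$. There is one ordering. In the notation of that paper,
\[
S=S_0,\qquad B=0,\qquad b_o=0,\qquad A_o=S_1+x_1^*S_0\D\bar f.
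\]
Def.~\ref{def:cycle} places no restriction on $S$, $B$ or $b_o$.
\end{remark}

We shall use the standard fact that a continuous selection of finitely many $L$-Lipschitz maps on a convex set is $L$-Lipschitz \cite[Sec.~4.1]{scholtes}.

\begin{lemma}[Expansion of the return map]
\label{lem:exp}
Let the impulses commute. Then $b=b_o$ and $t^g=(t_{o,j})_j$ do not depend on $o$. There are a matrix $A$ and a continuous map $\Lambda:\bbR^{\sN}\to\bbR^n$, both independent of $g$, with the following properties. On the cone of $o$, the map $\Lambda$ equals a linear map $\Lambda_o$ that annihilates vectors constant on each cluster, and
\begin{align}
A_o=A+\Lambda_o\ell.
\label{eq:Ao}
\end{align}
The return map $P$ and crossing phases $\tau$ of $H^g$ are single-valued, and
\begin{align}
P(x)&=Sx+\eps b+\tfrac12B(x,x)+\eps Ax\nonumber\\
&\qquad+\eps\Lambda(\tau(x))+\eps^2\rho(x),\label{eq:exp}\\
\tau_j(x)&=\sigma_i+\ell_jx+\eps\eta_j(x),\qquad j\in\sN_i.\label{eq:exptau}
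\end{align}
Here $\rho$ and $\eta$ are uniformly bounded and uniformly Lipschitz on $|x|\le r\eps$, and $\eta=t^g+O(\eps)$.
\end{lemma}

\begin{proof}
The assertions through \eqref{eq:Ao} are proved in Appendix~\ref{app:lambda}. By \eqref{eq:side}, the set of guards crossed at a given instant does not depend on the order of crossing. By \eqref{eq:comm}, neither does the resulting state. So $P$ and $\tau$ are single-valued. They equal $P_o$ and $\tau_o$ on finitely many closed sets that cover the ball, and are therefore continuous.

Define $\rho$ and $\eta$ by \eqref{eq:exp} and \eqref{eq:exptau}. They are continuous selections of the smooth maps obtained by writing $P_o,\tau_o,\Lambda_o$ for $P,\tau,\Lambda$. Taylor's theorem gives
\begin{align}
\D P_o(x,\eps)=S+B(x,\cdot)+\eps A_o+O(\eps^2),
\label{eq:DPo}
\end{align}
as well as $P_o=Sx+\eps b+O(\eps^2)$, $\D\tau_o=\ell+O(\eps)$ and $\Lambda_o\tau_o=O(\eps)$. With \eqref{eq:Ao} and \eqref{eq:tau}, these bound each smooth piece and its derivative. The last assertion is \eqref{eq:tau}.
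\end{proof}

\begin{lemma}[Effect of ripples]
\label{lem:ripple}
Let $H$ be any hybrid cycle.
\begin{enumerate}
\item Given $s\in\bbR^{\sN}$, some ripple adds $s$ to all the vectors $(t_{o,j})_j$, up to a constant on each cluster.
\item Given a ripple $g$, a vector $c$ and a real matrix $E$, a further ripple precomposes all the maps $P_o$ and $\tau_o$ of $H^g$ with
\[
\Psi(x)=x+\eps^2(c+Ex).
\]
For fixed $g$ and bounded $(c,E)$, these ripples form a bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{a)} Take $g_i=\chi_i'(\sigma)w_i$, where $\chi_i$ has compact support in $(0,T_i(0,0))$ and $\chi_i(\sigma_i)=1$. By \eqref{eq:t} this adds $\D\theta_jw_i$ to $t_{o,j}$. By transversality, these numbers can be prescribed up to a common constant.

\emph{b)} Use $\sigma$ as the independent variable in domain $1$ of $H^g$, and let $\phi_\sigma$ be the solution map from phase $0$. Let $\chi$ rise smoothly from $0$ to $1$ inside $(0,\sigma_1/2)$; use $T_1(0,0)$ for $\sigma_1$ if $\sN_1=\emptyset$. The local diffeomorphisms $\phi_\sigma\circ(\id+\chi(\sigma)(\Psi-\id))$ solve an equation whose right-hand side differs from the original one by $\eps^2\chi'(\sigma)$ times a smooth function of $(\sigma,x,\eps,c,E)$. Multiplying this difference by $(1+\eps h_\emptyset)/\eps$ gives a ripple, since the product vanishes at $\eps=0$. Once $\chi=1$, the new trajectory from $x$ is the old trajectory from $\Psi(x)$.
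\end{proof}

\subsection{Averaging for Hybrid Cycles}

Assume until Thm.~\ref{thm:comm} that the impulses commute. Put
\begin{gather*}
\sK:=\ker(S-I),\qquad \sC:=\bbR^n/\operatorname{range}(S-I),\\
V:=\{v\in\bbR^n:(S-I)v+b=0\},
\end{gather*}
and let $\pr:\bbR^n\to\sC$ be the quotient map. The set $V$ is empty or a translate of $\sK$. For $v\in V$ define
\begin{align}
A_{o,v}:=A_o+B(v,\cdot),\qquad \Gamma_{o,v}:=\pr A_{o,v}|_{\sK}.
\label{eq:Gamma}
\end{align}
Determinants of maps $\sK\to\sC$ are taken in fixed bases, and equal $1$ if $\sK=0$. For $t\in\bbR^{\sN}$ define $L_{v,t}:\sK\to\sC$ by
\[
L_{v,t}(k):=\pr\big[Ak+B(v,k)+\Lambda(\ell k+t)\big].
\]
This map is continuous and piecewise affine, with linear parts among the $\Gamma_{o,v}$.

\begin{definition}[winding of a triple]
\label{def:triple}
Fix $v\in V$, and suppose that the numbers $\det\Gamma_{o,v}$ are nonzero and of one sign. A \emph{triple} consists of an ordering and three consecutive guards $j,j',j''$ in it, such that
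\[
\sK_0:=\{k\in\sK:\ell_jk=\ell_{j'}k=\ell_{j''}k\}
\]
has codimension two in $\sK$. Permuting these guards gives six orderings. Each has a sector in the plane $\sK/\sK_0$, on which $\ell_j,\ell_{j'},\ell_{j''}$ are in the prescribed order. By \eqref{eq:Ao}, the six maps $\Gamma_{o,v}$ agree on $\sK_0$ and fit together to a continuous map from this plane to the plane $\sC/\Gamma_{o,v}\sK_0$. The triple \emph{winds once} if the angles of the six image sectors add up to $2\pi$.
\end{definition}

The image sectors follow one another in the same direction, and each has angle less than $\pi$. The only other possible total is therefore $4\pi$. The planar map is a homeomorphism in the first case, and is two-to-one off the origin in the second.

\begin{lemma}[Injectivity of the piecewise affine maps]
\label{lem:pl}
For fixed $v\in V$ the following are equivalent:
\begin{enumerate}
\item $L_{v,t}$ is injective for every $t$;
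\item the $\det\Gamma_{o,v}$ are nonzero and of one sign, and every triple winds once;
\item the $\det\Gamma_{o,v}$ are nonzero and of one sign, and $L_{v,0}$ has Brouwer degree $\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\sK\ne0$, and we drop $v$. A \emph{tie} is an equality between two entries of a vector in $\bbR^{\sN}$ that belong to one cluster.

\emph{a)}$\Rightarrow$\emph{b).} Taking $t$ interior to the cone of $o$ shows that $\Gamma_o$ is invertible. Let $o,o'$ be adjacent, exchanging $j$ and $j'$. If $\ell_j=\ell_{j'}$ on $\sK$, then $\Gamma_o=\Gamma_{o'}$. Otherwise take $t$ in both cones, with $t_j=t_{j'}$ as its only tie. Near $0$, the map $L_t$ has linear parts $\Gamma_o$ and $\Gamma_{o'}$ on the two sides of a hyperplane. It folds unless their determinants have the same sign. Any two orderings are joined by a chain of adjacent ones, so all the signs agree.

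Given a triple, take $t$ in its cone with only those three entries tied. Near $0$, the map $L_t-L_t(0)$ sends cosets of $\sK_0$ isomorphically to cosets of $\Gamma_o\sK_0$, and induces the planar map of Def.~\ref{def:triple}. So it is locally injective exactly when the triple winds once, and it is then a local homeomorphism.

\emph{b)}$\Rightarrow$\emph{c).} Each piece is invertible, so $|L_t(k)|\ge a|k|-a'|t|$ for constants $a,a'>0$. Hence $L_t$ is proper, and its degree does not depend on $t$. Choose $t$ outside finitely many hyperplanes, so that every solvable system of tie equations for $\ell k+t$ has the same rank in the unknown $k\in\sK$ as it has on $\bbR^{\sN}$. The points $k$ whose ties have rank at least three then form a finite union $\Sigma$ of affine subspaces of codimension at least three.

Off $\Sigma$, the map $L_t$ is a local homeomorphism. With no tie this is clear, and with one tie it follows from the common sign. With three tied entries it is the winding hypothesis. With two disjoint tied pairs, the induced planar map has four image sectors. Their total angle is less than $4\pi$, and so equals $2\pi$.

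By properness,
\[
L_t:\ \sK\setminus L_t^{-1}(L_t\Sigma)\to\sC\setminus L_t\Sigma
\]
is a covering map. Both removed sets are finite unions of closed polyhedra of codimension at least three. By general position, both complements are connected and simply connected. The covering thus has one sheet, and the degree is $\pm1$.

\emph{c)}$\Rightarrow$\emph{a).} As above, every $L_t$ has degree $\pm1$. Its fibers are finite. Arbitrarily near any $k$ there are points whose images are attained only in the interiors of the affine pieces. Counting preimages of such a value shows that the local degree at $k$ is nonzero and has the common sign. The local degrees in a fiber add up to $\pm1$, so each fiber is one point.
\end{proof}

The next proof uses the theorem of Bia\l ynicki-Birula and Rosenlicht \cite{bbr}: \emph{every injective polynomial map $\bbR^d\to\bbR^d$ is surjective.}

\begin{lemma}[Existence and uniqueness of fixed points]
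\label{lem:fix}
$H$ is persistent if and only if $V\neq\emptyset$ and $L_{v,t}$ is injective for all $v\in V$ and $t\in\bbR^{\sN}$.
\end{lemma}

\begin{proof}
By \eqref{eq:exp}, a fixed point with $|x|\le r\eps$ satisfies
\begin{align}
(S-I)(x/\eps)+b=O(\eps).
\label{eq:nearV}
\end{align}
So persistence implies $V\ne\emptyset$, and we assume this from now on.

\emph{Injectivity implies uniqueness.} Suppose that along a sequence $\eps\to0$, with ripples from a bounded set, there are fixed points $x\neq x'$ in the ball of radius $r\eps$. Put $\delta=|x'-x|$ and $e=(x'-x)/\delta$. Along a subsequence, $e\to k$ with $|k|=1$ and $(x+x')/(2\eps)\to v\in V$. Subtracting \eqref{eq:exp} at the two points and dividing by $\delta$ gives
\begin{multline}
0=(S-I)e+B\big(\tfrac{x+x'}2,e\big)+\eps Ae\\
+\frac\eps\delta\big[\Lambda(\tau(x'))-\Lambda(\tau(x))\big]+O(\eps^2).
\label{eq:diff}
\end{multline}
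By \eqref{eq:exptau}, $\tau(x')=\tau(x)+\delta(\ell e+O(\eps))$. All terms of \eqref{eq:diff} after the first are therefore $O(\eps)$, and $k\in\sK$. Put $t=\tau(x)/\delta$. Apply $\pr$ to \eqref{eq:diff} and divide by $\eps$. Since $\Lambda$ is Lipschitz and positively homogeneous,
\begin{align}
L_{v,t}(k)-L_{v,t}(0)\to0.
\label{eq:lim}
\end{align}

The vectors $t$ may be unbounded along the sequence. Sort the entries of each cluster, shorten every gap larger than $1+2|\ell k|_\infty$ to that length, and translate the least entry to $0$. This does not change which cones contain $t+s\ell k$, for any $s\in[0,1]$. So it does not change $\Lambda(t+\ell k)-\Lambda(t)$, which is the integral over $s$ of $\Lambda_{o(s)}\ell k$ for such cones $o(s)$. The modified vectors are bounded. At a limit point $t$, \eqref{eq:lim} gives $L_{v,t}(k)=L_{v,t}(0)$, contrary to injectivity.

\emph{Injectivity implies existence.} For fixed $t$ define $Q:V\to\sC$ by
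\[
Q(v)=\pr\big[\tfrac12B(v,v)+Av+\Lambda(\ell v+t)\big].
\]
Let $Q_o$ be the quadratic map obtained by writing $\Lambda_o$ for $\Lambda$. For $v\in V$ and $k\in\sK$,
\begin{align*}
Q(v+k)-Q(v-k)&=L_{v,t+\ell v}(k)-L_{v,t+\ell v}(-k),\\
Q_o(v+k)-Q_o(v-k)&=2\Gamma_{o,v}k.
\end{align*}
The first identity shows that $Q$ is injective. The second, with Lemma~\ref{lem:pl}, shows that each $Q_o$ is injective on all of $V$. By \cite{bbr} and invariance of domain, each $Q_o$ is a homeomorphism onto $\sC$, and so is proper. As a continuous selection of the $Q_o$, the map $Q$ is proper too. Its image is both open and closed, so $Q$ is a homeomorphism onto $\sC$.

Let $\sW$ be a complement of $\sK$ in $\bbR^n$. It follows that, for every $c$,
\[
\Phi(v,u):=(S-I)u+\tfrac12B(v,v)+Av+\Lambda(\ell v+t)+c
\]
is a homeomorphism from $V\times\sW$ onto $\bbR^n$.

Suppose that no $r_0$ guarantees existence for some bounded set of ripples. Then there are $\eps_\nu\to0$ and ripples $g_\nu$ in the set with no fixed point in $|x|\le\nu\eps_\nu$. Pass to a subsequence on which $\rho(0)\to c$ and $\eta(0)\to t$. By Lemma~\ref{lem:exp}, the continuous maps
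\[
(v,u)\mapsto\eps^{-2}\big(P(x)-x\big),\qquad x=\eps v+\eps^2u,
\]
converge to $\Phi$ uniformly on compact sets. On a ball about its zero, $\Phi$ has degree $\pm1$. These maps therefore vanish somewhere in that ball for large $\nu$, a contradiction.

\emph{Persistence implies injectivity.} Suppose that some $L_{v,t}$ is not injective. After translating its argument, which changes $t$, we have $L_{v,t}(k)=L_{v,t}(-k)$ with $k\neq0$. So there is $u$ with
\begin{multline*}
2(S-I)u+2Ak+2B(v,k)\\
+\Lambda(t+\ell k)-\Lambda(t-\ell k)=0.
\end{multline*}
By Lemma~\ref{lem:ripple}\emph{a)}, choose $g$ with $t^g+\ell v=t$ up to constants on clusters. For the return map $P$ of $H^g$ put
\[
y_\pm=\eps(v\pm k)\pm\eps^2u,\quad x_\pm=P(y_\pm),\quad e_\pm=x_\pm-y_\pm.
\]
Lemma~\ref{lem:exp} gives $e_\pm=O(\eps^2)$ and $e_+-e_-=O(\eps^3)$, while $x_+-x_-=2\eps k+O(\eps^2)$. Hence there is a matrix $E$, bounded as $\eps\to0$, with $\eps^2E(x_+-x_-)=e_--e_+$. The vector $c=-\eps^{-2}e_--Ex_-$ is bounded as well.

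The map $\Psi$ of Lemma~\ref{lem:ripple}\emph{b)} now sends $x_\pm$ to $y_\pm$. So $P\circ\Psi$ has the two distinct fixed points $x_\pm=O(\eps)$, and $H$ is not persistent.
\end{proof}

For an eigenvalue $\lambda$ of $S$, let $\Pi_\lambda$ be its spectral projection in $\mathbb C^n$. For a matrix $X$, write $[X]_\lambda$ for the restriction of $\Pi_\lambda X$ to the range of $\Pi_\lambda$.

\begin{thm}[Averaging with overlapping guards]
\label{thm:main}
Let $H$ be a hybrid cycle (Def.~\ref{def:cycle}) with commuting impulses.
\begin{enumerate}
\item $H$ is persistent (Def.~\ref{def:pers}) if and only if
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item $V\neq\emptyset$;
\item the numbers $\det\Gamma_{o,v}$, for all orderings $o$ and all $v\in V$, are nonzero and of one sign;
\item for one, and hence every, $v\in V$, each triple winds once.
\end{enumerate}

\item Let $V\neq\emptyset$. Every fixed point of $H^g$ with $|x|\le r\eps$ satisfies
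\begin{align}
x=\eps v+O(\eps^2),\quad \D P_o(x,\eps)=S+\eps A_{o,v}+O(\eps^2)
\label{eq:lin}
\end{align}
for all $o$, with $v$ in a bounded subset of $V$.

\item Fix $v_0\in V$, an ordering $o$ and an eigenvalue $\lambda\ne0$ of $S$. The following are equivalent.
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=*]
\item At fixed points with $|x|\le r\eps$ where $o$ is admissible, the multipliers near $\lambda$ in the ordering $o$ can be paired, with error $O(\eps^2)$, with the eigenvalues of $S+\eps A_{o,v_0}$ near $\lambda$. This holds for every $r$, uniformly over every bounded set of ripples.
\item The eigenvalue $\lambda$ is semisimple, and the matrices $[A_{o,v}]_\lambda$, $v\in V$, are diagonalizable with a common characteristic polynomial.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{a)} Combine Lemmas~\ref{lem:pl} and \ref{lem:fix}. The set $V$ is connected. So, as long as no determinant vanishes on $V$, neither the signs nor the total angles depend on $v$.

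\emph{b)} By \eqref{eq:nearV}, $x/\eps$ is within $O(\eps)$ of $V$. Now use \eqref{eq:DPo}.

\emph{c)} Given $v\in V$, use Lemma~\ref{lem:ripple}\emph{a)} to place $t^g+\ell v$ in the interior of the cone of $o$. Then $o$ is admissible for $H^g$ at $y=\eps v$, and $x:=P_o(y,\eps)=y+O(\eps^2)$. Given a real matrix $E$, apply Lemma~\ref{lem:ripple}\emph{b)} with the bounded vector $c=\eps^{-2}(y-x)-Ex$. Then $\Psi(x)=y$, so $x$ becomes a fixed point. Its linearization is
\begin{align}
M(\eps)(I+\eps^2E),\qquad M(\eps)=S+\eps A_{o,v}+O(\eps^2),
\label{eq:real}
\end{align}
where $M(\eps)=\D P_o(\eps v,\eps)$ does not depend on $E$. Appendix~\ref{app:mult} shows that (M1) for the matrices \eqref{eq:real} implies (M2), and that (M2) and \eqref{eq:lin} imply (M1).
\end{proof}

\begin{remark}[Special cases]
If the unperturbed resets are affine, then $B=0$ and the conditions involve finitely many matrices. Condition (P3) is empty if no cluster has more than two guards. In the setting of Remark~\ref{rmk:single}, persistence is equivalent to invertibility of the single map $\pr A_o|_{\sK}$, whatever the rank or Jordan form of $S$. For example, if $S$ is the shear $(x_1,x_2)\mapsto(x_1+x_2,x_2)$, the condition is $(A_o)_{21}\neq0$.
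\end{remark}

\begin{remark}[Dependent guards]
If there are no impulses, the sufficiency statements of Thm.~\ref{thm:main} hold without transversality. Their proofs use it only for \eqref{eq:side}, which is then trivial, and for the construction of $\Lambda$, which is then explicit (Appendix~\ref{app:lambda}). This covers, for example, four feet whose heights are governed by three body coordinates.
\end{remark}

We now drop the assumption that the impulses commute, so the return map may be discontinuous.

\begin{thm}[Necessity of commutation]
\label{thm:comm}
Let $H$ be a hybrid cycle in which every $\D R_i(0,0)$ is invertible and all $\theta_j$ and $d_{J,j}$ are real analytic. Then $H$ is persistent if and only if its impulses commute and \textup{(P1)--(P3)} hold.
\end{thm}

\begin{proof}
By Thm.~\ref{thm:main} it suffices to show that persistence implies commutation. As in \eqref{eq:nearV}, the existence of fixed points gives an ordering $o$ and a vector $v$ with $(S-I)v+b_o=0$.

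Take any such $o$ and $v$. Let $j$ immediately precede $j'$ in $o$, let $J$ be the set of earlier guards in their cluster, and let $o'$ be obtained by exchanging $j$ and $j'$. We claim that \eqref{eq:comm} holds for $J,j,j'$. Its first-order term then gives $b_{o'}=b_o$. The claim therefore propagates to all orderings, which proves the theorem.

Suppose that the claim fails. Take analytic coordinates $(z,\eps)$ on $\{\theta_j=\theta_{j'}\}$. There the two sides of \eqref{eq:comm} differ by $\eps^pG(z,\eps)$, with $G$ analytic and $G(\cdot,0)\not\equiv0$. So for each small $\eps>0$ they differ at a dense set of $z$.

By Lemma~\ref{lem:ripple}\emph{a)}, choose a ripple such that, at $\eps v$, we have $\tau_{o,j'}-\tau_{o,j}=O(\eps^2)$, while all other consecutive gaps of $\tau_o$ exceed a large multiple of $\eps$. The differences between the vectors $(t_{o,j})_j$ for different orderings are unchanged by the ripple. So the multiple can be chosen to exclude every ordering except $o$ and $o'$ on $|y-\eps v|\le\eps$.

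The map from the initial state to the slow state just before guard $j$ is a local diffeomorphism, uniformly in $\eps$. We can therefore find $y_0=\eps v+O(\eps^2)$ whose stride reaches $j$ and $j'$ simultaneously, at a point where \eqref{eq:comm} fails. The rest of the stride is the same local diffeomorphism for $o$ and $o'$. Hence $P_o(y_0)\neq P_{o'}(y_0)$. Near $y_0$, the ordering $o$ is admissible on only one closed side of a hypersurface through $y_0$.

Apply Lemma~\ref{lem:ripple}\emph{b)} with $E=0$. The fixed points $x$ correspond, through $y=x+\eps^2c$, to solutions of
\begin{align}
y-P_{\tilde o}(y)=\eps^2c,\qquad \tilde o\text{ admissible at }y.
\label{eq:yc}
\end{align}
The vector $c_0=\eps^{-2}(y_0-P_o(y_0))$ is bounded as $\eps\to0$. Fix a large $r$ and then a small $\eps$. By persistence, for each $c$ with $|c-c_0|\le1$, there is exactly one solution $y(c)$ with $|x|\le r\eps$. The graph of $c\mapsto y(c)$ is compact, so this map is continuous. Also $y(c_0)=y_0$.

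Since $P_{o'}(y_0)\ne P_o(y_0)$, the ordering in \eqref{eq:yc} must be $o$ for $c$ near $c_0$. Then $y(c)$ determines $c$. By invariance of domain, the points $y(c)$ fill a neighborhood of $y_0$. But $o$ is admissible at each of them, which is impossible.
\end{proof}

\subsection{Stability of Persistent Cycles}

\begin{corollary}[Stability]
\label{cor:stab}
Let $H$ be a hybrid cycle with commuting impulses and $V\ne\emptyset$. Each hypothesis below implies persistence, and the stated conclusion for small $\eps>0$, uniformly over bounded sets of ripples.
\begin{enumerate}
\item The powers of $S$ are bounded, and $\lambda^{-1}[A_{o,v}]_\lambda$ is Hurwitz for all $o$, all $v\in V$ and all eigenvalues $\lambda$ of $S$ with $|\lambda|=1$. Then all multipliers lie inside the unit circle. In particular, the fixed point is exponentially stable if its stride crosses no two guards simultaneously.
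\item For each $v\in V$ there are a norm on $\bbR^n$ and $a>0$ such that $\|S+\eps A_{o,v}\|\le1-a\eps$ for all $o$ and all small $\eps>0$. Then the fixed point is exponentially stable, with or without simultaneous crossings.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{a)} The eigenvalues of $S$ on the unit circle are semisimple. If $\sK\ne0$, then $\Pi_1$ identifies $\sC$ with $\sK$, and $\Gamma_{o,v}$ with the Hurwitz matrix $[A_{o,v}]_1$. All the determinants have the sign $(-1)^{\dim\sK}$. No $\Gamma_{o,v}$ has an eigenvalue in $[0,\infty)$, so $(1-s)L_{v,0}(k)-sk\neq0$ for $k\ne0$ and $0\le s\le1$. Thus $L_{v,0}$ has the degree of $-\id$, and Lemmas~\ref{lem:pl} and \ref{lem:fix} give persistence.

By \eqref{eq:lin} and \eqref{eq:block} below, the multipliers near a unit eigenvalue $\lambda$ are $\lambda(1+\eps\mu+o(\eps))$, where $\mu$ is an eigenvalue of $\lambda^{-1}[A_{o,v}]_\lambda$. This is uniform for bounded $v$. The other multipliers tend to points of the open unit disc.

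\emph{b)} An increment of $L_{v,t}$ along $k$ equals $\pr\hat Ak$ for some convex combination $\hat A$ of the $A_{o,v}$. If it vanishes for some $k\neq0$, then $\hat Ak=(I-S)u$ for some $u$. Hence
\[
(S+\eps\hat A)(k+\eps u)=k+\eps u+O(\eps^2),
\]
contrary to $\|S+\eps\hat A\|\le1-a\eps$. So Lemma~\ref{lem:fix} gives persistence.

The norm chosen for $v$ also serves nearby points of $V$, with $a/2$ for $a$. Finitely many norms therefore cover a bounded subset of $V$. By \eqref{eq:lin}, in one of them all the $\D P_o$ have norm less than $1$ near the fixed point. The continuous selection $P$ is a contraction there.
\end{proof}

Suppose that $S$ is orthogonal and that each $W=S^TA_{o,v}$ satisfies $W+W^T\prec0$. Then \emph{b)} holds in the Euclidean norm. This extends the criterion of \cite[Cor.~1]{dbk16} to overlapping guards.

\section{Application: Pronking with $N$ Load-Sharing Legs}
\label{sec:app}

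Owaki et al.\ \cite{owaki} coordinate legs by feeding each leg's load back to its own phase oscillator. We consider an idealization in which the legs on the ground share the load equally. The resulting forces are not sums of contributions from individual contacts, so the order of landing matters.

\subsection{The Pronking Model as a Hybrid Cycle}

Let $N\ge2$. Leg $j$ has phase $\varphi_j$, and is in stance when $\varphi_j\in[\pi/2,3\pi/2]$ modulo $2\pi$. With $\nu$ the number of legs in stance and $q$ a smooth periodic function, put
\begin{align}
\dot\varphi_j=\begin{cases}1+\eps q(\varphi_j)/\nu&\text{in stance},\\ 1&\text{otherwise.}\end{cases}
\label{eq:pronk}
\end{align}
Let $\sigma$ be the mean phase and $x_j=\varphi_j-\sigma$. We identify the space $\sum_jx_j=0$ with $\bbR^N$ modulo constant vectors.

Cut the stride at $\sigma=\pi$ into two domains with identity resets. The touchdown guards $\sigma=\pi/2-x_j$ form one transversal cluster, and the liftoff guards $\sigma=3\pi/2-x_j$ form another. There are no impulses, and there are $(N!)^2$ orderings. We have $S=I$ and $B=0$. Also $b=0$, since all legs receive the same increment at $x=0$.

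\subsection{Averaging the Pronking Model}

Put $\alpha=-q(\pi/2)$ and $\beta=q(3\pi/2)$. If $\nu$ were always $N$, every leg would receive the same first-order increment over a stride. So only the excess $1/\nu-1/N$ contributes to $A_o$.

Number the legs in order of landing. Exactly $s$ legs are down during a phase interval of signed length $x_s-x_{s+1}$. The touchdown cluster thus contributes $\alpha Ux$ to $A_ox$, where summation by parts gives
\[
(Ux)_a=\sum_{s=a}^{N-1}\Big(\frac1s-\frac1N\Big)(x_{s+1}-x_s)=\sum_{s>a}\frac{x_s-x_a}{s(s-1)}.
\]
The liftoff cluster contributes $\beta U'x$, where $U'$ is given by the same formula with the legs numbered in reverse order of liftoff. Hence $A_o=\alpha U+\beta U'$.

Suppose that $\alpha,\beta\ge0$ are not both zero, and put $\kappa=\max(\alpha,\beta)/(N(N-1))$. For small $\eps$, the matrix $I+\eps A_o$ on $\bbR^N$ is stochastic, and it has a column whose entries are all at least $\kappa\eps$. It therefore contracts the norm $\max_jx_j-\min_jx_j$ by the factor $1-\kappa\eps$.

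By Cor.~\ref{cor:stab}\emph{b)}, for every $N$ the model has a unique one-stride gait within $O(\eps)$ of the pronk, and this gait is exponentially stable for small $\eps$. The conclusion survives all ripples, including $O(\eps^2)$ differences between the leg frequencies.

If instead $\alpha=-\beta$, then $A_o=0$ whenever the legs lift off in reverse order of landing. By Thm.~\ref{thm:main}, the pronk is then not persistent.

\section{Conclusions and Future Work}
\label{sec:conc}

For the cycles of Def.~\ref{def:cycle} with commuting impulses, Thm.~\ref{thm:main} determines when the averaged data guarantee a unique nearby orbit. It also determines when they predict, to $O(\eps^2)$, the multipliers with nonzero limits. The following examples show the role of each condition. All of them have $\dot\sigma=1$ and no impulses, and $x_1,x_2$ denote slow coordinates. The first three have a single guard, at $\sigma=1$.

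\subsubsection{The rank condition}
Invertibility of $A_o$, which is assumed in \cite{dbk16}, does not imply (P2). Take
\[
\dot x=\eps(x_2+\eps,\ x_1),\qquad R(x)=(x_1,-x_2).
\]
This system satisfies \cite[Def.~1]{dbk16}, but $\Gamma_{o,v}=0$. With $z=(x_1,x_2+\eps)$, the fixed point equations are
\begin{align*}
(\cosh\eps-1)z_1+(\sinh\eps)z_2&=0,\\
(\sinh\eps)z_1+(\cosh\eps+1)z_2&=2\eps.
\end{align*}
For $\eps>0$ the second left-hand side is $\coth(\eps/2)$ times the first, so there is no solution.

\subsubsection{The multiplier estimate}
The system $\dot x=\eps(x_2-x_1,\ \eps x_1-x_2)$ with $R=\id$ also satisfies \cite[Def.~1]{dbk16}. It is persistent, but $A_o$ is not diagonalizable. Its multipliers are $\exp(-\eps\pm\eps^{3/2})$, whereas the averaged prediction is $1-\eps$ for both.

\subsubsection{Nonlinear resets}
Condition (P2) must be checked on all of $V$. For $\dot x=-\eps x$ and $R(x)=x+x^2$, the averaged fixed point is stable, but $\Gamma_{o,v}=2v-1$ vanishes at $v=1/2$. The ripple $g=\eps$ makes $P(x)-x$ equal to $x^2-\eps x+\eps^2$ up to cubic terms, which removes all nearby fixed points. In contrast, for $\dot x=-\eps x$ in the plane and $R(x)=(x_1,x_2+x_1^2)$, every $\Gamma_{o,v}$ is triangular with diagonal $(-1,-1)$. Cor.~\ref{cor:stab}\emph{a)} then gives a unique nearby orbit, which is stable.

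\subsubsection{The winding condition}
Condition (P3) does not follow from (P2). Let $u_1,u_2,u_3\in\bbR^2$ be unit vectors with sum zero. Take $T=2$, $R=\id$ and $\theta_j=1+\langle u_j,x\rangle$. Let $f_J=u_j$ when $J$ is $\{j\}$ or its complement, and $f_J=0$ otherwise. The piecewise linear map $T\bar f$ sends both $u_j$ and $-u_j$ to $\frac32u_j$. Each sector of angle $\pi/3$ goes, with reversed orientation, onto a sector of angle $2\pi/3$. All six determinants are negative, and the total angle is $4\pi$.

\subsubsection{Independent orderings at different clusters}
One average over the whole stride can lose essential information. Take a scalar $x$, a stride of length $2\pi$ with identity resets, and the clusters $\{\pi/2,\pi/2-x\}$ and $\{3\pi/2,3\pi/2-x\}$. Let $\dot x=\eps(-x+\gamma\sin\sigma)$ between the two guards of either cluster, and $\dot x=-\eps x$ elsewhere. The average over the stride is $-x$ for every $\gamma$. However, $A_o$ takes the values $-2\pi$ and $-2\pi\pm2\gamma$, so the cycle is persistent only for $|\gamma|<\pi$.

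\subsubsection{Remaining questions}
We have not treated impulses of order one at overlapping guards, tangential crossings, or several independent fast phases. Cor.~\ref{cor:stab} gives only sufficient conditions for stability. When the impulses do not commute, Thm.~\ref{thm:comm} leaves open what averaging can say about orbits that close after several strides.

\appendices

\section{Construction of $\Lambda$ for Lemma~\ref{lem:exp}}
\label{app:lambda}

Let $o,o'$ be adjacent, exchanging $j,j'\in\sN_i$. On $\{\theta_j=\theta_{j'}\}$ at $\eps=0$, the integrals in \eqref{eq:avg} have the same sum for $o$ and $o'$. So do the impulses, by the first-order term of \eqref{eq:comm}. Thus $\bar f_{i,o}=\bar f_{i,o'}$ on this hypersurface. It follows that $\bar f_{i,o}(0)$, and hence $b_o$ and $t_{o,j}$, do not depend on $o$. With $G_{i,o}:=\D(T_i\bar f_{i,o})(0)$, it also follows that $G_{i,o}-G_{i,o'}$ vanishes on $\ker(\D\theta_j-\D\theta_{j'})$.

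Let $\Theta_i$ send $x$ to $(\D\theta_jx)_{j\in\sN_i}$ modulo constants. It is onto, by transversality. Fix an ordering $o_*$. Every $G_{i,o}-G_{i,o_*}$ vanishes on $\ker\Theta_i$, so it equals $\Lambda^i_o\Theta_i$ for a unique linear map $\Lambda^i_o$. Because $\Theta_i$ is onto, $\Lambda^i_o$ and $\Lambda^i_{o'}$ agree on $\{t_j=t_{j'}\}$. Two orderings whose cones contain $t$ are joined by exchanges of consecutive tied guards. So the maps
\[
\Lambda_ot:=\sum_{i}\D R_m\cdots\D R_i\;\Lambda^i_o\big(t|_{\sN_i}\big)
\]
fit together to a continuous map $\Lambda$.

Compose the factors \eqref{eq:factor} and differentiate. Since $\bar f_{i,o}-\bar f_{i,o_*}$ vanishes at $0$,
\[
A_o-A_{o_*}=\sum_i\D R_m\cdots\D R_i\,(G_{i,o}-G_{i,o_*})\,\D R_{i-1}\cdots\D R_1.
\]
This is \eqref{eq:Ao} with $A=A_{o_*}$.

If there are no impulses, differentiating \eqref{eq:avg} shows that one may take $\Lambda^i_ot$ to be
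\[
\sum_a(f_{J_{a-1}}-f_{J_a})(\sigma_i,0,0)\,t_{j_a}
\]
minus the same expression for $o_*$. This is a vector-valued Lov\'asz extension, and it is continuous across the cones whether or not the guards are transversal.

\section{Calculation of Multipliers for Thm.~\ref{thm:main}}
\label{app:mult}

Write a matrix $X$ near $S$ in blocks with respect to $\operatorname{range}\Pi_\lambda\oplus\ker\Pi_\lambda$. The graph of a linear map $Z$ is invariant if $X_{21}+X_{22}Z=Z(X_{11}+X_{12}Z)$. The diagonal blocks of $S$ have disjoint spectra. The implicit function theorem therefore gives an analytic solution $Z(X)$ with $Z(S)=0$. The eigenvalues of $X$ near $\lambda$ are those of the analytic matrix function
\begin{align}
\sB(X):=X_{11}+X_{12}Z(X)=[X]_\lambda+O(\|X-S\|^2).
\label{eq:block}
\end{align}
Put $C_v=[A_{o,v}]_\lambda$.

\emph{(M2) implies (M1).} By \eqref{eq:lin}, $\sB(\D P_o)=\lambda I+\eps(C_v+O(\eps))$. The spectral projections of $C_v$ are fixed Lagrange polynomials in $C_v$, so they are bounded for bounded $v$. The resolvent of $C_v$ is thus bounded by a constant over the distance to the common spectrum. Hence the eigenvalues of $C_v+O(\eps)$ lie in discs of radius $O(\eps)$ about that spectrum. Scaling the perturbation to zero shows that each disc contains the original number of eigenvalues. The same argument applies to $\sB(S+\eps A_{o,v_0})$, and (M1) follows.

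\emph{(M1) implies (M2).} Fix $v$. For the matrices \eqref{eq:real} put $X_E:=\sB(M(\eps)(I+\eps^2E))-\lambda I$. Then
\[
X_0=N_\lambda+\eps C_v+O(\eps^2),\qquad X_E=X_0+\eps^2F+O(\eps^3),
\]
where $N_\lambda=[S]_\lambda-\lambda I$ is nilpotent and $F=[S]_\lambda[E]_\lambda$.

Since $\lambda\ne0$, the matrix $[S]_\lambda$ is invertible. If $\lambda$ is real, $F$ can be any real matrix. If $\lambda$ is not real, $F$ can be any complex matrix, because the real matrix $E=Y\Pi_\lambda+\overline{Y\Pi_\lambda}$ has $[E]_\lambda=Y$. In both cases, a matrix $X$ with $\tr(XF)=0$ for all available $F$ is zero.

By (M1), the eigenvalues of $X_E$ and $X_0$ can be paired with error $O(\eps^2)$. All of them tend to $0$. Therefore
\[
2\eps^2\tr(N_\lambda F)+O(\eps^3)=\tr X_E^2-\tr X_0^2=o(\eps^2).
\]
So $N_\lambda=0$, and $\lambda$ is semisimple.

Now $Y_E:=X_E/\eps$ tends to $C_v$, and the eigenvalues of $Y_E$ and $Y_0$ can be paired with error $O(\eps)$. Let $p$ be the monic polynomial with a simple root at each distinct eigenvalue of $C_v$ and no other roots. The derivative of $p^2$ vanishes at these roots, so
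\[
\tr p(Y_E)^2-\tr p(Y_0)^2=o(\eps).
\]
Since $Y_E=Y_0+\eps F+O(\eps^2)$, the left side also equals $2\eps\tr\big(p(C_v)p'(C_v)F\big)+O(\eps^2)$. Hence $p(C_v)p'(C_v)=0$. The matrix $p'(C_v)$ is invertible, so $p(C_v)=0$, and $C_v$ is diagonalizable.

Finally, subtract $\lambda$ from the paired eigenvalues of $M(\eps)$ and $S+\eps A_{o,v_0}$, divide by $\eps$, and let $\eps\to0$. This shows that $C_v$ and $C_{v_0}$ have the same eigenvalues, with multiplicity.\hfill$\square$

\end{document}
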